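# A Short Proof of the Asymptotic Error Rate of Regularized Quadratic Discriminant Analysis in Imbalanced Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bejaoui, Elkhalil, Kammoun, Alouini and Al-Naffouri designed a regularized quadratic discriminant classifier for imbalanced training data, starting from a deterministic approximation of its error rate. Their proof of this approximation imports several results of random matrix theory. We give a short proof that imports none. The fixed-point equation of the problem is read as an explicit formula for the regularizing matrix, so that one resolvent estimate yields both the mean and the variance of the score. The proof uses Gaussian integration by parts and the Poincaré inequality, and it gives the rate $p^{-1/2}$, uniformly in the bias. We also correct an index in the printed variance and make a tacit non-degeneracy condition explicit. Two examples show that both changes are necessary.

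## I. Introduction

Linear and quadratic discriminant analysis (LDA and QDA) fit a Gaussian distribution to each class and compare the fitted likelihoods. When the dimension $p$ is comparable to the sample sizes, the sample covariance matrices must be regularized, and their noise has a non-vanishing effect on the error rate. For regularized LDA, this effect was quantified in [5]–[7]. Elkhalil et al. [2] treated regularized QDA (R-QDA) with balanced classes. Bejaoui et al. [1] then allowed unequal sample sizes, one regularization parameter per class, and a free bias. Their main result, [1, Theorem 1], is a deterministic equivalent of the error rate, on which the rest of their design depends.

The only proof of this theorem that we know is the one sketched in [1], which follows [2]. It applies Lyapunov's central limit theorem to the score. It then needs deterministic equivalents of four kinds: traces and bilinear forms, each with one and with two resolvents. These are drawn from [2]–[4]. The recent results of Stark and Dörnemann [8] and of Louart [9] also supply equivalents of this kind, for much more general data. The former rest on leave-one-out averaging bounds. The latter require solving a fixed-point equation with a matrix parameter and differentiating its solution.

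The present proof needs a single resolvent estimate. Instead of fixing the regularizing matrix and solving for the deterministic equivalent, we prescribe the equivalent and write down the regularizer that produces it. The argument then has three parts.

1. One estimate (Lemma 1) handles traces and bilinear forms together.
2. The two-resolvent trace (Lemma 2) follows by moving the prescribed equivalent along a straight line. This takes no new Gaussian computation, no perturbed fixed-point equation and no complex analysis.
3. One integration by parts (Lemma 3) compares the score directly with the target normal law. There is no Lyapunov condition to check, and no equivalent for the two-resolvent bilinear form is needed.

The individual techniques are not ours. Combining integration by parts with the Poincaré inequality is the method of [3], [14]. Inverting a matrix fixed-point equation explicitly is a device used by Haagerup and Thorbjørnsen [10]. Obtaining two resolvents by perturbing one is standard [7], [9], and a finite-difference version appears in [11]. Lemma 3 is an elementary case of the method of Nourdin and Peccati [12]. Estimates like Lemmas 1 and 2 are known [8], [9]. Our contribution is their short derivation and the resulting complete proof of the theorem.

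Section II recalls the classifier. Section III states and proves the theorem. Section IV shows why the statement printed in [1] needs two amendments, and Section V concludes. The lemmas are proved in the appendices.

*Notations.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order and $\Phi$ for the standard normal distribution function. A scalar or matrix is $O(a)$ if its norm is at most $Ca$. A random variable $Y$ is $O_1(a)$ if $\mathbb E|Y|\le Ca$. Constants are deterministic and depend only on the bounds in the assumptions, and $p$ is taken large enough.

## II. Regularized quadratic discriminant analysis

### A. The classifier for two classes

An observation from class $\mathcal C_k$, $k\in\{0,1\}$, has law $\mathcal N(\mu_k,\Sigma_k)$ on $\mathbb R^p$. Put $\mu=\mu_1-\mu_0$. The training set consists of independent observations, $n_k$ of them from $\mathcal C_k$, with sample mean $\hat\mu_k$ and unbiased sample covariance $\widehat\Sigma_k$. Given $\gamma_0,\gamma_1>0$ and $\theta\in\mathbb R$, let $H_k=(I+\gamma_k\widehat\Sigma_k)^{-1}$. The score of [1] is

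$$
\widehat W(x)=-\frac{\theta\sqrt p}{2}-\frac12(x-\hat\mu_0)^TH_0(x-\hat\mu_0)+\frac12(x-\hat\mu_1)^TH_1(x-\hat\mu_1),
$$

and its error rate on class $\mathcal C_i$ is

$$
\epsilon_i=\mathbb P\big[(-1)^i\widehat W(x)<0\ \big|\ x\in\mathcal C_i,\ \text{training set}\big].
$$

We use three textbook facts; see [13, Ch. 3] for the first and [14, Ch. 2] for the others. In the last two, $y\sim\mathcal N(0,\Sigma)$, and $f$ is $C^1$ and polynomially bounded together with its derivative.

- **Sampling law.** The statistics $\hat\mu_0,\hat\mu_1,\widehat\Sigma_0,\widehat\Sigma_1$ are independent, and $(n_k-1)\widehat\Sigma_k=\sum_{l=1}^{n_k-1}y_ly_l^T$ with independent $y_l\sim\mathcal N(0,\Sigma_k)$.
- **Integration by parts.** For a vector field $f$ with Jacobian $J_f$, we have $\mathbb E[y^Tf(y)]=\mathbb E\operatorname{Tr}[\Sigma J_f(y)]$.
- **Poincaré inequality.** For scalar $f$, we have $\operatorname{Var}f(y)\le\|\Sigma\|\,\mathbb E\|\nabla f(y)\|^2$.

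### B. Identification of the terms that govern the error

Fix $i$ and write $x=\mu_i+\Sigma_i^{1/2}z$ with $z\sim\mathcal N(0,I)$. Set

$$
e_k=\mu_i-\hat\mu_k,\qquad M=\Sigma_i^{1/2}(H_1-H_0)\Sigma_i^{1/2},\qquad v=\Sigma_i^{1/2}(H_1e_1-H_0e_0).
$$

Expanding the score gives

$$
2\widehat W(x)=-\theta\sqrt p+m+Q, \tag{1}
$$

where

$$
m=\operatorname{Tr}M+e_1^TH_1e_1-e_0^TH_0e_0,\qquad Q=z^TMz-\operatorname{Tr}M+2v^Tz.
$$

We therefore have to approximate $m$ and $\operatorname{Tr}M^2$, and show that $Q$ is nearly normal.

## III. Asymptotic error rate of the classifier

### A. Assumptions and main result

We work in the regime of [1], where $n_0$, $n_1$ and $p$ are commensurable.

**Assumption 1** (Data scaling). $p/(n_0+n_1)$ and $n_0/n_1$ have limits in $(0,\infty)$.

**Assumption 2** (Mean scaling). $\|\mu\|^2=O(\sqrt p)$.

**Assumption 3** (Covariance scaling). $\|\Sigma_k\|=\Theta(1)$ for $k=0,1$.

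**Assumption 4.** Among the eigenvalues of $\Sigma_0-\Sigma_1$, a number $\Theta(\sqrt p)$ have size $\Theta(1)$, and all others are $O(p^{-1/2})$.

From Assumption 4 we only use $\|\Sigma_0-\Sigma_1\|_F^2=O(\sqrt p)$.

Define $\delta_k>0$, $\kappa_k$, $T_k$ and $\phi_k$ by

$$
\delta_k=\frac{\operatorname{Tr}[\Sigma_kT_k]}{n_k},\quad \kappa_k=\frac{\gamma_k}{1+\gamma_k\delta_k},\quad T_k=(I+\kappa_k\Sigma_k)^{-1},\quad \phi_k=\frac{\operatorname{Tr}[\Sigma_k^2T_k^2]}{n_k}. \tag{2}
$$

This system has exactly one solution. Indeed, it amounts to $\kappa_k/\gamma_k+n_k^{-1}\operatorname{Tr}[I-(I+\kappa_k\Sigma_k)^{-1}]=1$, whose left side increases from $0$ to $\infty$ with $\kappa_k$. Our $\kappa_k^2$ is written $\gamma_k^2\tilde\phi_k$ in [1].

For $i\in\{0,1\}$ and $j=1-i$, let

$$
\bar\xi_i=\theta+\frac{(-1)^{i+1}}{\sqrt p}\mu^TT_j\mu,\qquad
\bar b_i=\frac{\operatorname{Tr}[\Sigma_i(T_1-T_0)]}{\sqrt p},\qquad
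\bar r_i=\frac{\mu^T\Sigma_jT_j^2\mu}{p\,(1-\kappa_j^2\phi_j)},
$$

$$
\begin{aligned}
\bar B_i={}&\frac{n_i}{p}\frac{\phi_i}{1-\kappa_i^2\phi_i}+\frac1p\operatorname{Tr}[\Sigma_i^2T_j^2]-\frac2p\operatorname{Tr}[\Sigma_iT_1\Sigma_iT_0]\\
&+\frac{n_j}{p}\frac{\kappa_j^2}{1-\kappa_j^2\phi_j}\Big(\frac1{n_j}\operatorname{Tr}[\Sigma_i\Sigma_jT_j^2]\Big)^2,
\end{aligned} \tag{3}
$$

and put $\sigma_i^2=2\bar B_i+4\bar r_i$.

**Theorem 1.** *Let Assumptions 1–4 hold and let $\gamma_0,\gamma_1=\Theta(1)$. Then $\sigma_i^2>0$ and*

$$
\mathbb E\,\sup_{\theta\in\mathbb R}\left|\epsilon_i-\Phi\left((-1)^i\frac{\bar\xi_i-\bar b_i}{\sqrt{2\bar B_i+4\bar r_i}}\right)\right|\le\frac{C}{\sqrt p\,\sigma_i^2}. \tag{4}
$$

*Hence the difference tends to zero in probability whenever $\sqrt p\,\sigma_i^2\to\infty$. If $\liminf p^{-1}\operatorname{Tr}\Sigma_i>0$, then $\sigma_i$ is bounded away from zero and the bound is $O(p^{-1/2})$.*

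**Remark.** This is [1, Theorem 1] with a rate, with uniformity in $\theta$, and with two amendments. Section IV shows that the printed statement is false without either of them.

1. The last term of (3) is printed in [1] with $n_i$ in both places where we have $n_j$, and with the misprint $\Sigma_{1-1}$ for $\Sigma_j$. The two versions agree when $n_0=n_1$.
2. No lower bound on $\sigma_i$ is stated in [1], but its proof needs one, since it divides by $\sigma_i$ after making additive $o(1)$ approximations. The condition $\inf p^{-1}\operatorname{Tr}\Sigma_i>0$ is also required by [4, Assumption A-3]. Our condition $\sqrt p\,\sigma_i^2\to\infty$ is weaker than both.

### B. Three lemmas

In this subsection and in Appendices A and B, we fix a class, drop its index, and call its sample size $N$. Let $\tau(Y)=N^{-1}\operatorname{Tr}[\Sigma Y]$. For $X\succ0$, define

$$
\kappa(X)=\frac{\gamma}{1+\gamma\tau(X)},\qquad \mathcal D(X)=X^{-1}-\kappa(X)\Sigma.
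$$

Then (2) says that $\kappa(T)=\kappa$ and $\mathcal D(T)=I$. The first lemma states that $\mathcal D(X)$ is the regularizer whose resolvent has deterministic equivalent $X$.

**Lemma 1.** *Let $X\succ0$ be deterministic with $\|\mathcal D(X)-I\|\le\frac12$, and let $R=(\mathcal D(X)+\gamma\widehat\Sigma)^{-1}$. For every deterministic symmetric $A$,*

$$
\operatorname{Tr}[A(R-X)]=O_1\big(\|A\|_F/\sqrt p\big).
$$

*In particular, this holds for $(R,X)=(H,T)$.*

**Proof.** See Appendix A.

**Lemma 2.** *We have $1/C\le1-\kappa^2\phi\le1$. For every deterministic symmetric $A=O(1)$,*

$$
\operatorname{Tr}[(AH)^2]=\operatorname{Tr}[(AT)^2]+\frac{\kappa^2\big(\operatorname{Tr}[A\Sigma T^2]\big)^2}{N(1-\kappa^2\phi)}+O_1(\sqrt p).
$$

**Proof.** See Appendix B.

**Lemma 3.** *Let $Q=z^TMz-\operatorname{Tr}M+2v^Tz$, where $z\sim\mathcal N(0,I)$, and where $v$ and the symmetric matrix $M=O(1)$ are deterministic. For every $s>0$,*

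$$
\sup_{a\in\mathbb R}\big|\mathbb P[Q<a]-\Phi(a/s)\big|\le\frac C{s^2}\Big(\big|2\operatorname{Tr}M^2-s^2\big|+\sqrt p+\|v\|^2\Big).
$$

**Proof.** See Appendix C.

### C. Proof of Theorem 1

*The mean.* The vector $d_k=\mu_k-\hat\mu_k$ has law $\mathcal N(0,\Sigma_k/n_k)$ and is independent of $H_k$. Also $\|H_k\|\le1$. Hence $\mathbb E\|d_k\|^2=O(1)$ and $\mathbb E(\mu^TH_kd_k)^2\le\|\Sigma_k\|\|\mu\|^2/n_k=O(1)$. Since $e_i=d_i$ and $e_j=d_j\pm\mu$, we get

$$
e_i^TH_ie_i=O_1(1),\qquad e_j^TH_je_j=\mu^TH_j\mu+O_1(1),\qquad \|v\|^2=O_1(\sqrt p). \tag{5}
$$

Both $\Sigma_i$ and $\mu\mu^T$ have Frobenius norm $O(\sqrt p)$. Taking them as $A$ in Lemma 1 gives

$$
\begin{aligned}
m&=\operatorname{Tr}[\Sigma_i(T_1-T_0)]+(-1)^i\mu^TT_j\mu+O_1(1)\\
&=\sqrt p\,(\theta-\bar\xi_i+\bar b_i)+O_1(1).
\end{aligned} \tag{6}
$$

The remainder does not depend on $\theta$.

*The variance.* Put

$$
K=\Sigma_i(T_1-T_0),\qquad \Lambda=\sum_{k=0}^1\frac{\kappa_k^2\big(\operatorname{Tr}[\Sigma_i\Sigma_kT_k^2]\big)^2}{n_k(1-\kappa_k^2\phi_k)}.
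$$

The quantity $n_i\phi_i/(1-\kappa_i^2\phi_i)$ equals $\operatorname{Tr}[\Sigma_i^2T_i^2]$ plus the term $k=i$ of $\Lambda$. Since $T_i$ commutes with $\Sigma_i$, definition (3) becomes

$$
p\bar B_i=\|K\|_F^2+\Lambda. \tag{7}
$$

Moreover $0\le p\bar r_i=O(\sqrt p)$, so $\sigma_i=O(1)$. Keeping only the term $k=i$ in (7) gives

$$
C\bar B_i\ge(p^{-1}\operatorname{Tr}\Sigma_i^2)^2\ge(p^{-1}\operatorname{Tr}\Sigma_i)^4>0.
$$

This proves the assertions about $\sigma_i$.

Next, expand

$$
\operatorname{Tr}M^2=\operatorname{Tr}[(\Sigma_iH_0)^2]+\operatorname{Tr}[(\Sigma_iH_1)^2]-2\operatorname{Tr}[\Sigma_iH_0\Sigma_iH_1].
$$

Lemma 2 applies to the first two terms. In the third, Lemma 1 replaces $H_1$ by $T_1$ (conditionally on $H_0$), and then $H_0$ by $T_0$, each at cost $O_1(1)$. Thus $\operatorname{Tr}M^2=\operatorname{Tr}K^2+\Lambda+O_1(\sqrt p)$.

Because $T_k$ commutes with $\Sigma_k$, the matrix $K-K^T$ is, up to sign, the commutator of $\Sigma_0-\Sigma_1$ and $T_j$. Therefore

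$$
\|K\|_F^2-\operatorname{Tr}K^2=\tfrac12\|K-K^T\|_F^2\le2\|\Sigma_0-\Sigma_1\|_F^2=O(\sqrt p).
$$

With $s=\sqrt p\,\sigma_i$, it follows from (7) and $p\bar r_i=O(\sqrt p)$ that

$$
2\operatorname{Tr}M^2-s^2=O_1(\sqrt p). \tag{8}
$$

*The error rate.* By (1), an error occurs exactly when $(-1)^iQ<(-1)^i(\theta\sqrt p-m)$. Apply Lemma 3 to $(-1)^iQ$, conditionally on the training set. By (5) and (8),

$$
\sup_\theta\left|\epsilon_i-\Phi\Big((-1)^i\frac{\theta\sqrt p-m}{s}\Big)\right|=O_1\big(\sqrt p/s^2\big).
$$

Since $\Phi$ is Lipschitz, (6) lets us replace $\theta\sqrt p-m$ by $\sqrt p(\bar\xi_i-\bar b_i)$ at cost $O_1(1/s)$. This cost is also $O_1(\sqrt p/s^2)$, because $s=O(\sqrt p)$. As $\sqrt p/s^2=1/(\sqrt p\,\sigma_i^2)$, we obtain (4). ∎

## IV. Two examples

These examples justify the amendments in the Remark and play no part in the proof. Both satisfy Assumptions 1–4. In both, $i=0$ and $P$ is an orthogonal projection of rank $\lfloor\sqrt p\rfloor$.

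### A. The sample size in the variance

Take $n_0=p$, $n_1=2p$, $\mu=0$, $\theta=0$, $\Sigma_0=I$ and $\Sigma_1=I+P$. Choose

$$
\gamma_k^{-1}=1-n_k^{-1}\operatorname{Tr}[\Sigma_k(I+\Sigma_k)^{-1}],
$$

so that $\gamma_0=2$, $\gamma_1\to4/3$ and $\kappa_0=\kappa_1=1$. Then $T_0=I/2$ and $T_1=I/2-P/6$. It follows that $\bar\xi_0=\bar r_0=0$, $\bar b_0\to-1/6$, $\phi_0=1/4$ and $\phi_1\to1/8$.

By (7), $\bar B_0\to\frac1{12}+\frac1{28}$. Theorem 1 therefore gives $\epsilon_0\to\Phi(\sqrt{7/60})$ in probability. The printed formula has $\frac1{14}$ in place of $\frac1{28}$, and predicts the different limit $\Phi(\sqrt{7/78})$.

### B. A degenerate variance

Take $n_0=n_1=p$, $\gamma_0=\gamma_1=1$, $\Sigma_1=P$ and $\Sigma_0=uu^T$, where $u$ is a unit vector with $Pu=0$. Let $P\mu=\mu$ and $\|\mu\|^2=\sqrt p$. Then $p\bar B_0=O(1)$ and $p\bar r_0=\Theta(\sqrt p)$. Hence $\sqrt p\,\sigma_0^2=\Theta(1)$ and $s=\Theta(p^{1/4})$.

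Here $M$ has rank at most one. Also $H_1u=u$ and $u^Te_1=0$, so $\|v\|\le\|e_0\|$. Thus $Q=O_1(1)$.

Choose $\theta$ so that $\bar\xi_0-\bar b_0=\sigma_0$. By (1) and (6), $2\widehat W(x)=-s+O_1(1)$, so $\epsilon_0\to1$ in probability. The formula predicts $\Phi(1)$. The condition $\sqrt p\,\sigma_i^2\to\infty$ therefore cannot be dropped, nor weakened to a positive lower bound on $\sqrt p\,\sigma_i^2$.

## V. Conclusion

The error formula for R-QDA with imbalanced classes follows from one resolvent estimate and one normal approximation, each proved by a single integration by parts. Stating the resolvent estimate for a prescribed deterministic equivalent reduces the variance computation to a first-order Taylor expansion. Since the resulting bound is uniform in $\theta$, it also covers a bias computed from the training set.

## Appendix A. Proof of Lemma 1

Write $D=\mathcal D(X)$, $\bar R=\mathbb ER$ and $S=\gamma\widehat\Sigma=g\sum_{l=1}^{N-1}y_ly_l^T$, where $g=\gamma/(N-1)=O(1/p)$. Since $D\succeq I/2$, both $R$ and $X$ have norm at most $2$. Consequently $SR=I-DR=O(1)$. The derivative of $R$ with respect to $y_l$ in the direction $h$ is

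$$
-gR(hy_l^T+y_lh^T)R. \tag{9}
$$

*Fluctuations.* By (9), the gradient of $\operatorname{Tr}[AR]$ with respect to $y_l$ is $-2gRARy_l$. The Poincaré inequality gives

$$
\operatorname{Var}\operatorname{Tr}[AR]\le4g\|\Sigma\|\,\mathbb E\operatorname{Tr}[RA(RSR)AR]\le C\|A\|_F^2/p. \tag{10}
$$

It remains to show that $\bar R-X=O(1/p)$, for then $\|\bar R-X\|_F=O(p^{-1/2})$ and the Cauchy–Schwarz inequality completes the proof.

*Expectation.* Integrate by parts in $y_l$ with $f(y_l)=(u^Ty_l)Rw$, for arbitrary fixed vectors $u,w$. By (9),

$$
\mathbb E[y_ly_l^TR]=\Sigma\bar R-g\,\mathbb E\big[\operatorname{Tr}[\Sigma R]\,y_ly_l^TR\big]-g\,\mathbb E[y_ly_l^TR\Sigma R].
$$

Multiplying by $g$ and summing over $l$ yields

$$
\mathbb E\big[(1+g\operatorname{Tr}[\Sigma R])\,SR\big]=\gamma\Sigma\bar R-g\,\mathbb E[SR\Sigma R]=\gamma\Sigma\bar R+O(1/p).
$$

By (10) with $A=\Sigma$, we have $g\operatorname{Tr}[\Sigma R]=\gamma\tau(\bar R)+O_1(1/p)$. As $SR=I-DR$ is bounded, it follows that

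$$
I-D\bar R=\kappa(\bar R)\Sigma\bar R+O(1/p).
$$

Substitute $D=X^{-1}-\kappa(X)\Sigma$ and multiply on the left by $X$. With $\eta=\kappa(X)-\kappa(\bar R)$, we obtain

$$
\bar R-X=\eta X\Sigma\bar R+O(1/p). \tag{11}
$$

*The scalar $\eta$.* The definition of $\kappa(\cdot)$ gives $\eta=\kappa(X)\kappa(\bar R)\tau(\bar R-X)$. Inserting (11),

$$
\eta\,\big[1-\kappa(X)\kappa(\bar R)\tau(X\Sigma\bar R)\big]=O(1/p).
$$

Now $\kappa(X)\Sigma\preceq X^{-1}$ means that $\kappa(X)\|X^{1/2}\Sigma^{1/2}\|^2\le1$, and so $\kappa(X)\Sigma X\Sigma\preceq\Sigma$. For every $Y\succ0$, therefore,

$$
1-\kappa(X)\kappa(Y)\tau(X\Sigma Y)\ge1-\kappa(Y)\tau(Y)=\frac1{1+\gamma\tau(Y)}. \tag{12}
$$

Taking $Y=\bar R$ shows that $\eta=O(1/p)$. Then (11) gives $\bar R-X=O(1/p)$. ∎

## Appendix B. Proof of Lemma 2

Since $\phi=\tau(T\Sigma T)\ge0$, the first assertion follows from (12) with $X=Y=T$. For the second, put

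$$
\rho=\frac{\kappa^2\tau(TAT)}{1-\kappa^2\phi},\qquad U=T(A+\rho\Sigma)T.
$$

This choice of $\rho$ gives $\kappa^2\tau(U)=\rho$.

Let $t=p^{-1/2}$ and $X=T-tU$. Since $U$ and $T^{-1}$ are $O(1)$, we have $X\succ0$ and

$$
X^{-1}=T^{-1}+t(A+\rho\Sigma)+O(t^2),\qquad \kappa(X)=\kappa+t\rho+O(t^2).
$$

The terms in $\rho$ cancel in $\mathcal D(X)$, leaving $\mathcal D(X)=I+tA+O(t^2)$. Thus Lemma 1 applies to $X$. Since $\|H\|\le1$, the corresponding resolvent is $R=H-tHAH+O(t^2)$. Hence

$$
t\,(HAH-U)=(H-T)-(R-X)+O(1/p).
$$

Multiply by $A$ and take the trace. By Lemma 1, the right side becomes $O_1(1)$. Therefore

$$
\operatorname{Tr}[(AH)^2]=\operatorname{Tr}[AU]+O_1(\sqrt p)=\operatorname{Tr}[(AT)^2]+\rho\operatorname{Tr}[A\Sigma T^2]+O_1(\sqrt p).
$$

This is the claim, because $\tau(TAT)=N^{-1}\operatorname{Tr}[A\Sigma T^2]$. ∎

## Appendix C. Proof of Lemma 3

Let $\psi:\mathbb R\to[0,1]$ be continuous, and let $\bar\psi$ be its mean under $\mathcal N(0,1)$. The function

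$$
f(w)=e^{w^2/2}\int_{-\infty}^w(\psi(u)-\bar\psi)\,e^{-u^2/2}\,du
$$

solves Stein's equation $f'(w)-wf(w)=\psi(w)-\bar\psi$. The integral over the whole line vanishes, so $|f(w)|\le e^{w^2/2}\int_{|w|}^\infty e^{-u^2/2}du$. Hence $|wf(w)|\le1$ and $|f'|\le2$.

Integration by parts with the vector field $f(Q/s)(Mz+2v)$ gives

$$
\mathbb E[Qf(Q/s)]=s^{-1}\,\mathbb E[\Gamma f'(Q/s)],\qquad \Gamma=2z^TM^2z+6v^TMz+4\|v\|^2.
$$

Consequently,

$$
\big|\mathbb E\psi(Q/s)-\bar\psi\big|=\big|\mathbb E[f'(Q/s)(1-\Gamma/s^2)]\big|\le2s^{-2}\,\mathbb E|\Gamma-s^2|.
$$

The variable $z^TM^2z$ has mean $\operatorname{Tr}M^2$ and variance $2\operatorname{Tr}M^4=O(p)$. Also $\mathbb E|v^TMz|\le C\|v\|\le C(1+\|v\|^2)$. Thus

$$
\mathbb E|\Gamma-s^2|\le\big|2\operatorname{Tr}M^2-s^2\big|+C\big(\sqrt p+\|v\|^2\big).
$$

Letting $\psi$ increase to the indicator of $(-\infty,a/s)$ completes the proof. ∎
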